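# GLOBAL CONVERGENCE OF BLOCKWISE ZERO-ORDER SEARCH VIA AVERAGED GRADIENTS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lipschitz global optimization minimizes a black-box function by subdividing its domain and deleting cells that cannot improve on the best known value. The main guarantee of the BlackBoxFL paper is that such a search converges almost surely to the global optimum even when each stage subdivides only a random block of coordinates. The original proof uses the descent lemma, a finite-difference error bound, Kolmogorov's strong law, and a grid-consistency proposition. We give a proof from first principles in three short steps: one estimate on an averaged gradient, one covering observation, and one product of expectations. No hypothesis is added, and minimizers may be non-unique or lie on the boundary. The same steps give an explicit geometric error bound at every stage and allow cells to be deleted on ties.

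## 1 INTRODUCTION

Federated zero-order optimization trains a shared model from loss values alone. The BlackBoxFL protocol (Anonymous, 2026) does this by searching a few small parameter blocks at a time. Its authors support it with a theorem about an idealized method with exact losses: the best sampled value converges almost surely to the global minimum, and the best sampled point converges if the minimizer is unique. We cite results of that paper with the prefix BB. Its main theorem is BB-Corollary 4.5.

The idealized method belongs to a classical family. *Branch and bound* converges when its lower bounds are valid and its cells shrink (Horst & Tuy, 1996; Boyd et al., 2003), and Csendes & Ratz (1997) study which choices of subdivision direction permit convergence. These frameworks leave both conditions to be checked for a particular method. *Quasi branch and bound* (Dym, 2020) has a very short pruning argument based on the vanishing of the gradient at a minimizer. With center sampling, that argument does not cover boundary minimizers, which Dym handles by moving the sample points. It therefore does not give the full theorem (Appendix C). The only earlier proof of BB-Corollary 4.5 that we know is the original one.

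Our proof borrows three known devices. Writing an increment through an averaged gradient is Hadamard's lemma. It is related to the slope forms of interval analysis (Krawczyk & Neumaier, 1985), and the same integral underlies the descent lemma (Nesterov, 2004). Bounding the objective on a cover of the domain is the usual branch-and-bound certificate. The second moment of a randomly halved side is familiar from centered random forests (Biau, 2012; Klusowski, 2018).

**Main contributions.** We prove BB-Corollary 4.5 in full, using no result of that paper and no limit theorem of probability (Theorem 4.2). There are two main simplifications. First, the central differences and the increment to be bounded come from the same averaged gradient, so one estimate controls both. Second, the frequency with which a coordinate is refined need not be determined: the cell diameter is monotone, so it is enough to bound its mean square. The complete proof is Appendix A.

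## 2 PROBLEM FORMULATION

**Objective and domain.** As in Anonymous (2026), the parameter box is rescaled to $\mathcal C=[0,1]^d$, the objective $f$ is evaluated exactly, and $f^*:=\min_{\mathcal C}f$. All norms are Euclidean.

**Assumption 2.1** (Regularity). *The function $f$ is $C^1$ near $\mathcal C$. On $\mathcal C$, it is $L_0$-Lipschitz and its gradient is $L_1$-Lipschitz.*

BB-Assumption 2.1 requires this of every client loss, which implies it for their average $f$.

**Pruning bound.** Let $Q\subseteq\mathcal C$ be a box with center $\mathbf c$ and diameter $2r$. For any $h>0$ such that all the probes $\mathbf c\pm h\mathbf e_i$ lie in $\mathcal C$, define $\mathbf g\in\mathbb R^d$ and $\mathrm{LB}(Q)$ by

$$g_i:=\frac{f(\mathbf c+h\mathbf e_i)-f(\mathbf c-h\mathbf e_i)}{2h},\tag{1}$$

$$\mathrm{LB}(Q):=f(\mathbf c)-r\min\Big\{L_0,\ \|\mathbf g\|+\tfrac{L_1}{2}\big(\sqrt d\,h+r\big)\Big\}.\tag{2}$$

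The first entry of the minimum gives the bound of BB-Lemma B.1. The second, multiplied out, gives that of BB-Lemma 4.1. Thus (2) is exactly the original test, with the same constants.

**Block selection.** Let $S_n\subseteq\{1,\dots,d\}$ be the set of coordinates refined at stage $n$. The grouping of coordinates into blocks is arbitrary and may vary with $n$.

**Assumption 2.2** (Random coverage). *There is $p>0$ such that, for each $i$, the events $\{i\in S_n\}$, $n\ge1$, are independent and have probability at least $p$.*

This is the selection hypothesis of BB-Proposition 4.4. Different coordinates may be dependent.

## 3 THE BLOCKWISE METHOD

The method keeps a list of cells and a record of evaluated points. The *incumbent value* is the smallest value of $f$ on the record.

**Algorithm 1** Exact-Loss Blockwise Search

**Init:** List the single cell $\mathcal C$ and record its center.

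**for** stage $n=1,2,\dots$ **do**

1. **Refine:** Replace every listed cell by the cells obtained by halving it along each coordinate in $S_n$.
2. **Sample:** Record the center of every listed cell $Q$ and compute $\mathrm{LB}(Q)$.
3. **Prune:** Delete some or all of the cells for which $\mathrm{LB}(Q)$ is at least the incumbent value.

**end for**

During any stage the method may also record finitely many other points of $\mathcal C$, such as probes or local-descent iterates. The conceptual method of Anonymous (2026), with or without its local stages, is the case in which Step 3 deletes on strict inequality.

Let $\mathbf x_n$ be a best recorded point at the end of stage $n$, and put $F_n:=f(\mathbf x_n)$. Every cell listed at that time has diameter $\delta_n$, where

$$\delta_n^2:=\sum_{i=1}^d\prod_{m=1}^n4^{-\mathbf 1[i\in S_m]}.\tag{3}$$

## 4 GLOBAL OPTIMIZATION GUARANTEES

We first state the one analytic fact that is needed, and then the theorem.

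**Lemma 4.1** (Validity of the bound). *Under Assumption 2.1, $f\ge\mathrm{LB}(Q)$ on $Q$.*

**Theorem 4.2** (Global convergence). *Under Assumption 2.1, every run of Algorithm 1 satisfies*

$$0\le F_n-f^*\le\tfrac12L_0\delta_n\qquad\text{for all }n.\tag{4}$$

*If Assumption 2.2 also holds, then*

$$\mathbb E\,\delta_n^2\le d\,\big(1-\tfrac34p\big)^n,\tag{5}$$

*and almost surely $\delta_n\to0$ and $F_n\to f^*$. If moreover $f$ has a unique minimizer $\mathbf x^*$, then $\mathbf x_n\to\mathbf x^*$ almost surely.*

Both are proved in Appendix A. The convergence of $F_n$ and $\mathbf x_n$ is BB-Corollary 4.5. Inequalities (4) and (5) are the intermediate steps of the proof. Together they bound the mean squared optimality gap at stage $n$ by $\frac14L_0^2d(1-\frac34p)^n$.

The two accompanying propositions of the original paper, BB-Propositions 4.4 and 4.3, now follow from the theorem (proof in Appendix B).

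**Corollary 4.3** (Coverage and slices). *Let Assumption 2.1 hold.*

*(i) Under Assumption 2.2, the number $N_i(n)$ of refinements of coordinate $i$ up to stage $n$ tends to infinity for every $i$, and $\delta_n^2=\sum_i4^{-N_i(n)}\to0$, almost surely.*

*(ii) Freeze the coordinates outside a nonempty block $I$, and run Algorithm 1 on the resulting slice with $S_n=I$. After $n$ stages the incumbent value is within $L_0\sqrt{|I|}\,2^{-n-1}$ of the minimum over the slice.*

**Comparison with the original proof.** Table 1 lists what each proof needs. A proof assembled from the general literature would still need the two analytic estimates in the first row (see Berahas et al., 2021, for finite-difference errors). It would also need a coverage argument and a branch-and-bound convergence theorem.

Table 1: Ingredients of the two proofs.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| The bound is valid | Descent lemma (quoted), and a separate integration for the finite-difference error | One estimate, (6), proved on the spot |
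| Pruning is harmless | A cell meeting the set of minimizers survives every stage | Listed and deleted cells cover $\mathcal C$ |
| Cells shrink | Kolmogorov's strong law (quoted), applied to the refinement counts | Expectation of the product (3) |
| Values and points converge | Continuity and the grid-consistency proposition | Inequality (4) and compactness |

The second row takes about the same effort in both proofs. The covering version has the advantage that no particular cell must survive, which is why ties may be pruned.

## 5 CONCLUSION AND LIMITATIONS

The main guarantee of BlackBoxFL follows from the fundamental theorem of calculus, the Cauchy–Schwarz inequality, the product rule for independent expectations, and compactness. The original proof is itself not long, and ours keeps the classical outline of valid bounds and shrinking cells. The gain is that the quoted theorems and separate auxiliary estimates are removed, while the conclusion becomes quantitative.

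Like the original, the theorem concerns the exact-loss method and does not cover the implemented federated protocol. The bound (5) counts stages, and one stage may require exponentially many evaluations. We do not reprove the local rates and cost bounds under quadratic growth (BB-Theorems B.3–B.7), which are separate from the statement of BB-Corollary 4.5.

## AI USE STATEMENT

This paper was written by an AI system. The proofs are given in full and have not been machine-checked.

## REFERENCES

Anonymous. Communication efficient federated learning via distributed black-box zero order optimization. Submission to ICLR 2027, 2026.

A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332, version of 2021.

G. Biau. Analysis of a random forests model. *Journal of Machine Learning Research*, 13:1063–1095, 2012.

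S. Boyd, A. Ghosh, and A. Magnani. Branch and bound methods. Notes for EE392o, Stanford University, 2003.

T. Csendes and D. Ratz. Subdivision direction selection in interval methods for global optimization. *SIAM Journal on Numerical Analysis*, 34(3):922–938, 1997.

N. Dym. Quasi branch and bound for smooth global optimization. arXiv:2005.13728, 2020.

R. Horst and H. Tuy. *Global Optimization: Deterministic Approaches*. Springer, third edition, 1996.

J. M. Klusowski. Sharp analysis of a simple model for random forests. arXiv:1805.02587, 2018.

R. Krawczyk and A. Neumaier. Interval slopes for rational functions and associated centered forms. *SIAM Journal on Numerical Analysis*, 22(3):604–616, 1985.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A LEMMA 4.1 AND THEOREM 4.2 PROOFS

*Proof of Lemma 4.1.* For $\mathbf c+\mathbf v\in\mathcal C$, let $\mathbf a(\mathbf v):=\int_0^1\nabla f(\mathbf c+t\mathbf v)\,dt$. The fundamental theorem of calculus and the bound $\|\nabla f(\mathbf c+t\mathbf v)-\nabla f(\mathbf c)\|\le L_1t\|\mathbf v\|$ give

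$$f(\mathbf c+\mathbf v)-f(\mathbf c)=\langle\mathbf a(\mathbf v),\mathbf v\rangle,\qquad\|\mathbf a(\mathbf v)-\mathbf a(\mathbf 0)\|\le\tfrac{L_1}{2}\|\mathbf v\|.\tag{6}$$

So $g_i$ is the mean of $a_i(h\mathbf e_i)$ and $a_i(-h\mathbf e_i)$, and it lies within $L_1h/2$ of $a_i(\mathbf 0)$. If $\mathbf c+\mathbf v\in Q$, then $\|\mathbf v\|\le r$ and

$$\|\mathbf a(\mathbf v)\|\le\|\mathbf a(\mathbf 0)\|+\tfrac{L_1}{2}r\le\|\mathbf g\|+\tfrac{L_1}{2}\big(\sqrt d\,h+r\big).$$

By (6) and Cauchy–Schwarz, $f(\mathbf c)-f(\mathbf c+\mathbf v)$ is at most $r$ times the right side. It is also at most $rL_0$. □

*Proof of Theorem 4.2.* **Step 1 (covering).** After stage $n$, each $\mathbf x\in\mathcal C$ lies in a deleted cell or in a listed one. If it lies in a deleted cell $Q$, then $f(\mathbf x)\ge\mathrm{LB}(Q)\ge F_n$, by the lemma just proved and because the incumbent value never increases. If it lies in a listed cell with center $\mathbf c$, then

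$$f(\mathbf x)\ge f(\mathbf c)-\tfrac12L_0\delta_n\ge F_n-\tfrac12L_0\delta_n.$$

Minimizing over $\mathbf x$ gives (4).

**Step 2 (expectation).** By (3) and independence,

$$\mathbb E\,\delta_n^2=\sum_{i=1}^d\prod_{m=1}^n\Big(1-\tfrac34\mathbb P(i\in S_m)\Big)\le d\,\big(1-\tfrac34p\big)^n.$$

The sequence $\delta_n^2$ is nonnegative and nonincreasing, so its limit has mean zero and vanishes almost surely. On that event, (4) gives $f(\mathbf x_n)\to f^*$, so every cluster point of $(\mathbf x_n)$ is a minimizer. If $\mathbf x^*$ is the only minimizer, compactness of $\mathcal C$ gives $\mathbf x_n\to\mathbf x^*$. □

## B COROLLARY 4.3 PROOF

*Proof.* (i) The $i$th product in (3) equals $4^{-N_i(n)}$, and $\delta_n\to0$ almost surely.

(ii) The restriction of $f$ to the slice satisfies Assumption 2.1 with the same constants, because its gradient is a subvector of $\nabla f$. Apply (4) in dimension $|I|$, where $\delta_n=\sqrt{|I|}\,2^{-n}$. □

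## C ADDITIONAL THEORETICAL DISCUSSION

Nothing in this appendix is used in the proofs above.

**On the probe step.** The step $h_n=\vartheta\delta_n/\sqrt d$ of Anonymous (2026) is designed for cubes. Blockwise refinement produces elongated cells, and on these that step can place a probe outside $\mathcal C$, where the estimator is not defined. Lemma 4.1 holds for every feasible step. Half the shortest side of the cell is always feasible.

**On the almost-sure rate.** The proof of BB-Proposition 4.4 also observes that, for each $p'<p$, almost surely $\delta_n\le\sqrt d\,2^{-p'n}$ for all large $n$. This too follows without the strong law. For $\theta>0$, the product computation of Step 2 gives

$$\mathbb E\,2^{\theta(p'n-N_i(n))}\le\psi(\theta)^n,\qquad\psi(\theta):=2^{\theta p'}\big(1-p+p2^{-\theta}\big).$$

Since $\psi(0)=1$ and $\psi'(0)=(p'-p)\ln2<0$, some $\theta>0$ has $\psi(\theta)<1$. For that $\theta$, the series $\sum_n2^{\theta(p'n-N_i(n))}$ has finite mean, so its terms tend to zero almost surely. Hence $N_i(n)\ge p'n$ for every $i$ and all large $n$, which gives the claim.

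**On boundary minimizers.** If a cell contains a minimizer at which the gradient vanishes, then $f(\mathbf c)-f^*\le L_1r^2/2$ (Dym, 2020), and the finite differences could be ignored. The following example shows that this shortcut fails on the boundary, even when $\mathbf g=\mathbf 0$.

Take $d\ge3$, $Q=\mathcal C$ and $0<h\le\frac12$. Let $\mathbf u:=(1,\dots,1)/\sqrt d$, let $P$ be the orthogonal projection onto $\mathbf u^\perp$, and put $\kappa:=(d-1)(d-2)/d^2$. Define

$$f(\mathbf c+\mathbf v):=-\tfrac12\langle\mathbf u,\mathbf v\rangle^2-\tfrac12\sum_j(P\mathbf v)_j\,|(P\mathbf v)_j|+\tfrac{\kappa h}{2}\sum_jv_j.$$

The first two terms depend on orthogonal components of $\mathbf v$, and each has a $1$-Lipschitz gradient, so $L_1=1$ is admissible. The first term is even and $\sum_j(P\mathbf e_i)_j|(P\mathbf e_i)_j|=\kappa$, so $\mathbf g=\mathbf 0$. The first two terms sum to at least $-\|\mathbf v\|^2/2\ge-r^2/2$. Equality holds at the corner $\mathbf v=-r\mathbf u$, which also minimizes the linear term. Therefore

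$$f(\mathbf c)-f^*=\tfrac r2\big(\kappa\sqrt d\,h+r\big)>\tfrac12r^2.$$

Since $\kappa\to1$ as $d\to\infty$, the term $\sqrt d\,h$ in (2) cannot be dropped or scaled by any constant below one, even on cells that contain a global minimizer.
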